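# A Simpler PTAS for Minimum Cost Multi-covering with Disks

Claude

*Autonomous unpublished manuscript*

## Abstract

The Minimum Cost Multi-Covering (MCMC) problem has $n$ clients and $m$ servers in $\mathbb{R}^d$. It asks for one disk around each server so that every client $c$ lies in at least $k(c)$ disks and the sum of the $\alpha$-th powers of the radii is minimum. Huang, Feng, Wang and Xu proved that MCMC has a PTAS for every fixed $d$ and $\alpha>0$. We give a short, self-contained proof of their theorem. One exchange argument, modeled on selection sort, shows that at small cost each disk may be centered at the first free server of a small grid cell. A shifted quad-tree dynamic program can then record exactly which servers are free, and no conflicts between disks have to be repaired afterwards. A short supplement improves the running time to $2^{(1/\epsilon)^{O(1)}}(nm)^{O(1)}$, again for fixed $d$ and $\alpha$. Running times count unit-cost operations on real numbers.

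## 1 Introduction

An instance $(S,C,k)$ of MCMC consists of a set $S$ of $m$ *servers* and a set $C$ of $n$ *clients* in $\mathbb{R}^d$, with a demand $k(c)\in\{0,1,\ldots,m\}$ for each client $c$. A radius assignment $r:S\to\mathbb{R}_{\ge0}$ is a *disk $k$-cover* if every client $c$ satisfies $\|c-s\|\le r(s)$ for at least $k(c)$ servers $s$. Its cost is $Cost(r)=\sum_{s\in S}r(s)^\alpha$. The goal is to find a disk $k$-cover of the minimum cost $OPT$. The dimension $d$ and the exponent $\alpha>0$ are constants.

The problem models the energy used by a fault-tolerant wireless network. For $\alpha>1$ it is NP-hard already in the plane with unit demands [2, 7]. Large demands add two difficulties. Many disks of the same size may be needed in one place, and disks of very different sizes may compete for one server.

### 1.1 Related Works

For unit demands, Lev-Tov and Peleg [12] gave a PTAS for $\alpha=1$ in the plane, and Bilò *et al.* [7] gave one for $\alpha\ge1$ in any fixed dimension. Both use hierarchies of shifted grids, a technique developed in [3, 8, 10]. Har-Peled and Lee [9] obtained a PTAS for weighted covering by fat objects that may be slightly expanded.

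For larger demands, Abu-Affash *et al.* [1] and Bar-Yehuda and Rawitz [4] achieved ratios proportional to the largest demand. Bhowmick, Varadarajan and Xue [6] achieved a constant ratio for $\alpha\ge 1$, and Bhowmick, Inamdar and Varadarajan [5] extended this to metric spaces.

The closest work is the PTAS of Huang, Feng, Wang and Xu [11], the only one we know for unrestricted demands. Their dynamic program chooses approximate disks and records *how many* servers each small sub-box reserves for larger disks. Neighboring sub-problems may disagree on *which* servers these are. A recursive realization procedure therefore moves and enlarges disks until the sub-problems agree. A token scheme, called bubble charging, bounds the total enlargement over all levels. A preliminary reduction to bounded instances relies on [6].

### 1.2 Our Contributions and Main Ideas

We prevent the disagreements from arising. Fix an order of the servers. We show that some near-optimal cover is *sorted*: when its disks are placed from largest to smallest, each takes the first unused server in a grid cell much smaller than itself. The servers left free by the large disks then form a suffix of the order in every cell. So a single number per cell identifies the free servers themselves.

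The dynamic program can now work with actual disks at actual servers. Two sibling sub-problems may both use a free server, and then we keep the larger of the two radii. This is harmless because siblings are responsible for different clients. There is no realization stage, no token scheme and no appeal to a constant-factor approximation.

**Theorem 1.1.** *Fix $d\ge1$ and $\alpha>0$. Given an MCMC instance and $0<\epsilon\le1$, a disk $k$-cover of cost at most $(1+\epsilon)OPT$ can be found deterministically in time*
$$n^{O(1)}\,m^{O(1/\epsilon)^{2d\max\{1,1/\alpha\}}}.$$

This is the main theorem of [11], where the last exponent is written $O(d/\alpha)$. For $\alpha>1$, the constant in that expression depends on $\alpha$ in [11] as well, since their grid parameter $\Gamma$ is $\Omega(1/\epsilon)$ for every $\alpha$. The same method also removes $\epsilon$ from the exponent of $m$ altogether.

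**Theorem 1.2.** *For fixed $d\ge1$ and $\alpha>0$, the running time in Theorem 1.1 can be improved to $2^{(1/\epsilon)^{O(1)}}(nm)^{O(1)}$, where the hidden constants depend only on $d$ and $\alpha$.*

Several ingredients are borrowed. From [11] we take the table indexed by coverage counts and server counts on a fine grid, and the idea that a large disk can pay for recentering a smaller one. Paying for a disk in every shifted box that it reaches goes back to [10]. Keeping only the largest of several concentric disks appears in [5, 11]. Guessing the largest radius and rounding geometrically are standard. Our contribution is the sorting lemma (Lemma 3.1), an uncrossing-type argument, and the way it simplifies the rest.

## 2 Preliminaries

We count arithmetic operations, powers, logarithms and floors of real numbers at unit cost. Hidden constants may depend on $d$ and $\alpha$. We assume $m\ge2$, since the case $m=1$ is trivial. Servers are ordered by their indices, and the words *first*, *precedes* and *suffix* refer to this order. Put
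$$\eta=\epsilon/10,\qquad \delta=\tfrac15\min\{\eta/d,\ \eta/\alpha,\ \eta^{1/\alpha}\},\qquad R=(m/\eta)^{1/\alpha}.$$
The choice of $\delta$ ensures that
$$y^\alpha-x^\alpha\le\eta\rho^\alpha\qquad\text{whenever }0\le x\le y\le\rho\text{ and }y-x\le3\delta\rho. \tag{2.1}$$
Indeed, the left side is at most $3\alpha\delta\rho^\alpha$ if $\alpha\ge1$, and at most $(3\delta\rho)^\alpha$ if $\alpha<1$.

**Scaling.** If the all-zero assignment is a disk $k$-cover, we return it. Otherwise the largest radius of an optimal cover is one of at most $nm$ positive client–server distances. We try each of them, and rescale the input so that it equals $R$. For the correct guess we have $OPT\ge R^\alpha=m/\eta$. Raising all radii below $1$ to $1$ then shows that
$$\text{some disk $k$-cover has all radii in }[1,R]\text{ and cost at most }(1+\eta)OPT. \tag{2.2}$$

**Levels.** Let $\rho_i=(1-\delta)^{-i}$. The *level* of a number $x\in[1,R]$ is the least $i\ge0$ with $x\le(1-2\delta)\rho_i$. This level is at least $1$, and its minimality gives
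$$(1-3\delta)\rho_i\le x\le(1-2\delta)\rho_i. \tag{2.3}$$
Let $L$ be the level of $R$. Then $\rho_L\le2R$ and $L\le\delta^{-1}\ln(2R)$.

**Cells and boxes.** For each $0\le i\le L$ we use two grids of half-open cubes.

- The *$i$-cells* form the grid with a vertex at the origin whose side length is the power of two in $\big(\delta\rho_i/(2\sqrt d),\ \delta\rho_i/\sqrt d\,\big]$. An $i$-cell has diameter at most $\delta\rho_i$.
- The *$i$-boxes* form the grid with a vertex at $v$ whose side length $b_i$ is the power of two in $[\rho_i/\delta,\ 2\rho_i/\delta)$. The *shift* $v\in\{0,1,\ldots,b_L-1\}^d$ is the same for all $i$.

The cells do not depend on the shift. Each $(i-1)$-cell lies in one $i$-cell. Each $(i-1)$-box lies in one $i$-box, and is called a *child* of it. Boxes of different levels are regarded as different even if they coincide as sets. We discard all boxes without clients. The remaining ones form a forest whose roots are $L$-boxes and whose leaves are $0$-boxes.

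An $i$-cell is *near* an $i$-box $Q$ if one of its points is within distance $\rho_i$ of a point of $Q$. Let $S_Q$ be the set of servers in the cells near $Q$. If $Q'$ is a child of $Q$, then every cell near $Q'$ lies in a cell near $Q$, so $S_{Q'}\subseteq S_Q$.

Every point of a cell near $Q$ is within $2\rho_i$ of a point of $Q$. Hence these cells lie in a cube of side $b_i+4\rho_i\le3\rho_i/\delta$, and their number is at most
$$P=\big\lceil(6\sqrt d/\delta^2)^d\big\rceil=O(1/\epsilon)^{2d\max\{1,1/\alpha\}}.$$

**Lemma 2.1.** *Let $N_i(s)$ be the number of $i$-boxes $Q$ with $s\in S_Q$. For a uniformly random shift, $\mathbb{E}[N_i(s)]\le e^\eta$.*

*Proof.* Every such box meets the cube $s+[-2\rho_i,2\rho_i]^d$. The projection of this cube on a coordinate axis contains at most $4\rho_i+1\le5\rho_i$ integers. Each of them is the coordinate of a wall of the box grid with probability $1/b_i\le\delta/\rho_i$. So the projection meets at most $1+5\delta$ grid intervals in expectation. The coordinates of $v$ are independent, and therefore $\mathbb{E}[N_i(s)]\le(1+5\delta)^d\le e^\eta$. ∎

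### 2.1 Overview of Our Approach

1. Every disk $k$-cover with radii in $[1,R]$ can be turned into a sorted cover of almost the same cost (Section 3).
2. For each shift, a dynamic program of polynomial size returns a disk $k$-cover or fails. For some shift, it returns one that is almost as cheap as the best sorted cover. This proves Theorem 1.1 (Section 4).
3. Rounding the number of disks in each cell gives Theorem 1.2 (Section 5). This step is not needed for Theorem 1.1.

## 3 Sorted Covers

A server $s$ *serves* a client $c$ *at level $i$* if the closed disk of radius $\rho_i$ around $s$ contains the whole $i$-cell of $c$. In particular,
$$\|c-s\|\le(1-\delta)\rho_i\quad\Longrightarrow\quad s\text{ serves }c\text{ at level }i. \tag{3.1}$$

**Definition 1.** *A* sorted cover *is a map $\ell:S\to\{1,\ldots,L\}$ with the following properties.*

- *(a) For every client $c$, at least $k(c)$ servers $s$ serve $c$ at level $\ell(s)$.*
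- *(b) If $t$ precedes $s$ and lies in the $\ell(s)$-cell of $s$, then $\ell(t)\ge\ell(s)$.*

*Its cost is $Cost(\ell)=\sum_{s\in S}\rho_{\ell(s)}^\alpha$.*

The following procedure sorts a cover. It is used only in the analysis. Each round replaces two disks by one that contains their union and one that contains their intersection.

> **Algorithm 1** Sort$(r)$
>
> **Input:** A disk $k$-cover $r$ with radii in $[1,R]$.
>
> Initially all servers are *unfinished*. While some server is unfinished:
>
> 1. Let $s$ be an unfinished server with the largest $r(s)$, and let $i$ be the level of $r(s)$.
> 2. Let $t$ be the first unfinished server in the $i$-cell of $s$.
> 3. Set $\ell(t)=i$ and declare $t$ *finished*.
> 4. If $t\ne s$, replace $r(s)$ by $r'=\min\{r(s),\ r(t)+\delta\rho_i\}$.

**Lemma 3.1.** *Algorithm 1 produces a sorted cover $\ell$ with $Cost(\ell)\le Cost(r)/(1-2\eta)$, where $r$ is the input cover.*

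*Proof.* In the analysis of a round, $r$ denotes the radii at its start. We have $\|s-t\|\le\delta\rho_i$ and $r(t)\le r'\le r(s)$. So the radii of unfinished servers stay in $[1,R]$ and never increase.

*Order.* Since these radii never increase, the levels are assigned in non-increasing order. When $t$ receives level $i$, all servers that precede it in its $i$-cell are already finished. They have level at least $i$, which proves (b).

*Coverage.* Say that a finished server $u$ *counts* for a client $c$ if it serves $c$ at level $\ell(u)$. An unfinished server $u$ counts for $c$ if $\|c-u\|\le r(u)$. We claim that no round decreases the number of servers that count for $c$. Only $s$ and $t$ are affected by a round.

- Suppose at least one of them counted for $c$. Then $\|c-t\|\le r(s)+\delta\rho_i\le(1-\delta)\rho_i$ by (2.3). By (3.1), $t$ counts for $c$ after the round.
- Suppose $s\ne t$ and both counted for $c$. Then $\|c-s\|\le r(s)$ and $\|c-s\|\le r(t)+\delta\rho_i$. So $\|c-s\|\le r'$, and $s$ also counts for $c$ after the round.

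Initially at least $k(c)$ servers count for $c$, so (a) holds at the end.

*Cost.* Consider the sum of $\rho_{\ell(u)}^\alpha$ over the finished servers and $r(u)^\alpha$ over the unfinished ones. A round replaces the term $r(s)^\alpha$ by $\rho_i^\alpha$ and, if $t\ne s$, the term $r(t)^\alpha$ by $(r')^\alpha$. By (2.3) and step 4, each replacement raises a radius by at most $3\delta\rho_i$, to a value of at most $\rho_i$. By (2.1), the sum grows by at most $2\eta\rho_i^\alpha=2\eta\rho_{\ell(t)}^\alpha$.

Every server is finished exactly once. Adding over the rounds, $Cost(\ell)$ exceeds the cost of the input by at most $2\eta\,Cost(\ell)$. ∎

## 4 Finding a Low Cost Cover via Dynamic Programming

### 4.1 The Algorithm

Fix a shift. A *state* is a triple $(Q,F,h)$, where $Q$ is a box, $F\subseteq S_Q$ is a set of *free* servers, and $h:C\cap Q\to\mathbb{Z}_{\ge0}$ records the coverage already supplied by larger disks. The *initial state* of a root $Q$ is $(Q,S_Q,0)$.

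Let $Q$ be an $i$-box with $i\ge1$. A *choice* for $(Q,F,h)$ is a set $X\subseteq F$ such that, for every $i$-cell $U$, the set $X\cap U$ consists of the first $|X\cap U|$ servers of $F\cap U$. The servers in $X$ receive radius $\rho_i$. The choice leads each child $Q'$ of $Q$ to the state $(Q',F',h')$ given by
$$F'=(F\setminus X)\cap S_{Q'},\qquad h'(c)=h(c)+\big|\{s\in X: s\text{ serves }c\text{ at level }i\}\big|.$$
Define
$$T(Q,F,h)=\min_{X}\Big(|X|\rho_i^\alpha+\sum_{Q'\text{ child of }Q}T(Q',F',h')\Big), \tag{4.1}$$
where $X$ ranges over the choices. For a leaf $Q$, put $T(Q,F,h)=0$ if $h(c)\ge k(c)$ for all $c\in C\cap Q$, and $T(Q,F,h)=\infty$ otherwise. Finally, let $V=\sum_{Q\text{ root}}T(Q,S_Q,0)$.

> **Algorithm 2** Cover$(S,C,k)$
>
> 1. For every guess of the largest radius and every shift, compute $V$ by evaluating (4.1) recursively from the initial states. Store the value and a best choice of each state reached.
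> 2. Whenever $V<\infty$, construct the disk $k$-cover of Lemma 4.1.
> 3. Return the cheapest of these covers, measured in the original scale.

### 4.2 Correctness Analysis

To *merge* radius assignments is to give each server the largest radius it has in any of them, or $0$ if it appears in none. The cost of the merge is at most the sum of the costs.

**Lemma 4.1.** *If $V<\infty$, the stored choices yield a disk $k$-cover of cost at most $V$.*

*Proof.* We show the following by induction on the level. If $T(Q,F,h)<\infty$, then there is a radius assignment on $F$, of cost at most $T(Q,F,h)$, in which each $c\in C\cap Q$ is covered by at least $k(c)-h(c)$ servers.

At a leaf, take all radii to be $0$. Otherwise let $X$ be the stored choice. Give radius $\rho_i$ to the servers of $X$, and on $F\setminus X$ merge the assignments of the children. The cost is at most the value of (4.1). A client $c$ in the child $Q'$ is covered by at least $h'(c)-h(c)$ servers of $X$, and by at least $k(c)-h'(c)$ servers of $F'$. These two sets of servers are disjoint, which completes the induction.

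Every client lies in a root, so merging the assignments of the initial states proves the lemma. ∎

### 4.3 Cost of the Computed Cover

**Lemma 4.2.** *For every sorted cover $\ell$, some shift gives $V\le e^\eta\,Cost(\ell)$.*

*Proof.* Fix any shift. For an $i$-box $Q$, put
$$F_Q=\{s\in S_Q:\ell(s)\le i\},\qquad X_Q=\{s\in S_Q:\ell(s)=i\}.$$
For $c\in C\cap Q$, let $h_Q(c)$ be the number of servers $s\in S$ with $\ell(s)>i$ that serve $c$ at level $\ell(s)$.

At a root, $(Q,F_Q,h_Q)$ is the initial state. At a leaf, its value is $0$ by (a).

For $i\ge1$, the set $X_Q$ is a choice for this state. Indeed, if $t\in F_Q$ precedes $s\in X_Q$ in the same $i$-cell, then $\ell(t)\ge i$ by (b), so $t\in X_Q$. This choice leads each child $Q'$ to $(Q',F_{Q'},h_{Q'})$. For the free servers, this follows from $S_{Q'}\subseteq S_Q$. For the coverage, it holds because any server that serves a client of $Q$ at level $i$ belongs to $S_Q$.

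Using these choices throughout (4.1), we obtain
$$V\le\sum_{i=1}^{L}\ \sum_{i\text{-boxes }Q}|X_Q|\,\rho_i^\alpha=\sum_{s\in S}N_{\ell(s)}(s)\,\rho_{\ell(s)}^\alpha.$$
The cover $\ell$ does not depend on the shift. So by Lemma 2.1, the right side has average at most $e^\eta\,Cost(\ell)$ over all shifts. ∎

### 4.4 Time Complexity Analysis

**Lemma 4.3.** *Let $(Q,F,h)$ be a state reached by Algorithm 2, where $Q$ is an $i$-box. For every $i$-cell $U$:*

1. *$F\cap U$ is a possibly empty suffix of $S\cap U$;*
2. *$h$ is constant on $C\cap Q\cap U$, with a value in $\{0,\ldots,m\}$.*

*Consequently, each box has at most $(m+1)^{2P}$ reached states, and each state has at most $(m+1)^P$ choices.*

*Proof.* Both properties hold for the initial states, because $S_Q$ contains all or none of the servers of an $i$-cell. We check that they pass from a box to a child $Q'$.

Deleting $X$ removes the first few elements of each suffix, which leaves a suffix. A suffix of $S\cap U$ restricts to a suffix in every $(i-1)$-cell inside $U$. Intersecting with $S_{Q'}$ then keeps or empties each of these smaller cells. This gives property 1.

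Whether a server serves $c$ at level $i$ depends only on the $i$-cell of $c$. So $h'$ is constant on $i$-cells, and hence on $(i-1)$-cells. The choices along a path from a root are disjoint, so $h'\le m$. This gives property 2.

A reached state is thus determined by two numbers in $\{0,\ldots,m\}$ for each cell near $Q$. A choice is determined by one such number for each of these cells. ∎

*Proof of Theorem 1.1.* By Lemma 4.1, every assignment that Algorithm 2 constructs is a disk $k$-cover. For the correct guess, (2.2) and Lemmas 3.1, 4.2 and 4.1 show that one of them has cost at most
$$\frac{e^\eta(1+\eta)}{1-2\eta}\,OPT\le\frac{OPT}{(1-\eta)^2(1-2\eta)}\le\frac{OPT}{1-4\eta}\le(1+\epsilon)OPT.$$

There are at most $nm$ guesses. Since $\eta^{-1/\alpha}\le1/\delta$, the number of shifts is $b_L^d\le(4R/\delta)^d\le Pm^{d/\alpha}$. For each guess and shift there are at most $n(L+1)$ boxes, and $L\le(mP)^{O(1)}$. Processing one choice of one state takes $(nmP)^{O(1)}$ time. By Lemma 4.3, the total time is
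$$(nmP)^{O(1)}(m+1)^{3P}=n^{O(1)}m^{O(P)}.\qquad∎$$

## 5 Removing $\epsilon$ from the Exponent

Call an integer *round* if it equals $0$ or $\lfloor(1+\eta)^j\rfloor$ for some integer $j\ge0$. For every integer $a\ge0$, the interval $[a,(1+\eta)a]$ contains a round integer.

We restrict (4.1) to choices $X$ such that, in each cell $U$ near the box, either $|X\cap U|$ is round or $X\cap U=F\cap U$. Such a choice is described by a *label vector*, which gives each near cell a round number at most $m$ or the label "all". A box has at most $M=O(\eta^{-1}\ln m)^P$ label vectors. Lemmas 4.1 and 4.3 remain valid under this restriction.

**Lemma 5.1.** *Every sorted cover can be changed into a sorted cover, of at most $1+\eta$ times the cost, with the following property. For each $i\ge1$ and each $i$-cell $U$, either the number of level-$i$ servers in $U$ is round, or $U$ has no server of level below $i$.*

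*Proof.* Process $i=L,L-1,\ldots,1$ in turn. While an $i$-cell violates the property, take its first server of level below $i$ and raise it to level $i$.

This preserves (b), because all earlier servers in the cell have level at least $i$. It preserves (a) by (3.1), because every client that the server served is within $\rho_{i-1}=(1-\delta)\rho_i$ of it.

Suppose an $i$-cell has $a$ servers of level $i$ when its turn comes. All of them had level $i$ originally, and the cell ends with at most $(1+\eta)a$ such servers. Later steps change neither the set of servers of level $i$ nor the set of servers of level below $i$. So the property persists, and the cost of each level grows by a factor of at most $1+\eta$. ∎

**Lemma 5.2.** *Let $J=\lceil\delta^{-1}\ln(6\sqrt d/\delta^2)\rceil$ and $Z=(m+1)^{2^d}M^J$. Under the restriction, each box has at most $Z^2$ reached states.*

*Proof.* Let $(Q,F,h)$ be a reached state of an $i$-box $Q$. If $i+J>L$, the state is determined by the fewer than $J$ label vectors used on the way from the root. There are then at most $M^J\le Z$ states.

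Otherwise, the state is reached through a state $(Q^*,F^*,h^*)$ of the ancestor $Q^*$ at level $i+J$. By the choice of $J$, an $(i+J)$-cell has side larger than $3\rho_i/\delta$. So $Q$ and all cells near it lie in a union $W$ of at most $2^d$ such cells. By Lemma 4.3, there are at most $(m+1)^{2^d}$ possibilities for $F^*\cap W$, and at most as many for the restriction of $h^*$ to $Q$.

The set $W$ is a union of $j$-cells for every $j\le i+J$, and a label affects only its own cell. Hence $F^*\cap W$ and the $J$ label vectors used from $Q^*$ down to $Q$ determine $F\cap W=F$. So, in both cases, a box has at most $Z$ possible sets of free servers.

This bound applies to $Q^*$ too. The pair $(F,h)$ is determined by $F^*$, the restriction of $h^*$ to $Q$, and the $J$ label vectors. This leaves at most $Z\cdot(m+1)^{2^d}M^J=Z^2$ possibilities. ∎

*Proof of Theorem 1.2.* Apply Lemma 5.1 to the sorted cover of Lemma 3.1. For the resulting cover, the choices $X_Q$ in the proof of Lemma 4.2 obey the restriction, since $S_Q$ contains all servers of each cell near $Q$. The approximation ratio is therefore at most $(1+\eta)/(1-4\eta)\le1/(1-5\eta)\le1+\epsilon$.

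By Lemma 5.2, the running time is
$$(nmP)^{O(1)}Z^2M=(nmP)^{O(1)}\cdot O(\eta^{-1}\ln m)^K,\qquad K=P(2J+1)=(1/\epsilon)^{O(1)}.$$
Since $(\ln m)^K\le K!\,m$, this is $2^{(1/\epsilon)^{O(1)}}(nm)^{O(1)}$. ∎
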